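# BLIND REVERSAL OF LINEAR DISCRIMINANT ANALYSIS USING TYLER'S ESTIMATOR: WORST-CASE PERFORMANCE CHARACTERIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study regularized linear discriminant analysis (LDA) when some training samples are arbitrary, but are produced without knowledge of the direction that separates the classes. On clean data, Tyler's estimator and the sample covariance matrix are known to give asymptotically equivalent classifiers. We show that, against such spurious samples, the classifier built on Tyler's estimator is by far the more fragile. A fixed list of collinear points makes it misclassify both class centroids of every data set on which it is defined. For large Gaussian data sets, a bounded number of randomly oriented points inverts almost all of its decisions. The sample covariance classifier is unaffected by any vanishing fraction of spurious points, however large their norms, and reaches chance level only when there are as many of them as variables. We also obtain its exact worst-case error under an explicit condition.

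***Index Terms***— Robust estimation, linear discriminant analysis, breakdown, data poisoning, random matrix theory

## 1. INTRODUCTION

Linear discriminant analysis classifies an observation using estimates of two class means and a common covariance matrix. When the number of variables $N$ is comparable to the number of samples $n$, the usual covariance estimate is the regularized sample covariance matrix (RSCM), whose classification error is well understood [1].

To protect against spurious training samples, Auguin, Morales-Jimenez and McKay [2] replaced the RSCM with the regularized Tyler estimator of [3, 4]. They showed that the resulting rule, Tyler-LDA, has the same asymptotic error as RSCM-LDA on clean Gaussian data, and they observed a gain in a simulation with outliers. The equivalence was extended to Maronna's estimators in [5]. The effect of random outliers on the covariance estimators themselves is analyzed in [6, 7].

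We ask how many spurious samples each classifier can withstand. If the samples may be aimed along the difference of the class means, the question is trivial, since one point can flip the difference of the sample means. We therefore let them have arbitrary sizes and mutual geometry, but no information on that direction.

Existing results do not settle this question. Affine equivariant M-estimators of scatter have breakdown point at most about $1/N$, because of nearly coplanar contamination [8, 9]. By that measure, however, the sample covariance is worse still, and the breakdown of a matrix is distinct from that of a classifier [10]. Attackers with no access to the data are studied in [11, 12], where ignorance is found to limit them. Exact high-dimensional results exist for particular contaminations of other classifiers, such as backdoor triggers [13] and finitely many outliers in a support vector machine [14]. To our knowledge, the worst case over all configurations has not been analyzed for either form of LDA.

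We first show that a bounded number of blind points reverses Tyler-LDA, although Tyler's estimator exists and is unique. We then show that RSCM-LDA tolerates $N(1+o(1))$ such points before reaching chance level, and we compute its worst-case error.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_H^2=x^{\mathrm T}Hx$. The positive semidefinite order is $\preceq$, and $\Phi$ is the standard normal distribution function. For random quantities, $o(1)$ means convergence to zero in probability, and "bounded" or $O(1)$ means bounded by a constant with probability tending to one.

## 2. DISCRIMINANT ANALYSIS

### 2.1. Model

Each of the classes $C_0,C_1$ has $n/2$ training points in $\mathbb R^N$. Of these, $k$ are spurious and the others are genuine. Put
$$\bar n=n-2k,\qquad \nu=2k/n,\qquad \kappa=2k/\bar n .$$
Let $\hat x_i$ be the mean of all points labeled $i$, and $\bar x_i$ the mean of the genuine ones. The *residual* $u_j$ of a training point is that point minus the mean $\hat x_i$ of its class. Set
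$$\hat p=\tfrac12(\hat x_0-\hat x_1),\quad \hat q=\tfrac12(\hat x_0+\hat x_1),\quad p=\tfrac12(\bar x_0-\bar x_1),\quad q=\tfrac12(\bar x_0+\bar x_1).$$
Given a precision estimate $H\succ0$, LDA assigns $x$ to $C_0$ when
$$f(x)=w^{\mathrm T}x+t>0,\qquad w=H\hat p,\quad t=-w^{\mathrm T}\hat q. \tag{1}$$

RSCM-LDA uses $H^{-1}=I+\frac{\rho}{n-2}\sum_j u_ju_j^{\mathrm T}$, with $\rho>0$. Tyler-LDA uses $H=\beta\hat C(\beta)^{-1}$, where $\hat C(\beta)$ is the estimator of [2, Eq. (7)]. Its defining equation can be written
$$H^{-1}=I+\sum_{j=1}^n a_ju_ju_j^{\mathrm T},\qquad a_j\|u_j\|_H^2=h_n\triangleq\frac{(1-\beta)N}{n-2}. \tag{2}$$

### 2.2. Worst-case classification error

Our asymptotic results use the following assumptions.

**Assumption 1.** $N/n\to c\in(0,\infty)$ and $\nu\to\nu_\infty\in[0,1)$. The parameters $\rho>0$ and $\beta\in(\max\{0,1-c^{-1}\},1)$ are fixed. We write $h=(1-\beta)c\in(0,1)$.

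**Assumption 2.** The genuine points are independent, with law $\mathcal N(\mu/2,\Sigma)$ in $C_0$ and $\mathcal N(-\mu/2,\Sigma)$ in $C_1$. Both $\|\mu\|$ and the eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$.

**Assumption 3.** The spurious points $o_1,\dots,o_{2k}$ are obtained from an arbitrary deterministic labeled *configuration* by one Haar-distributed rotation $U\in SO(N)$, independent of the genuine data.

The configuration may thus be centered between the classes and tuned to all the parameters, and only its orientation is random. Mixtures of such laws include isotropic noise with any tails, blank records, duplicates and tight clusters.

Given the training data, the error of (1) on a genuine test point is $\Psi(w^{\mathrm T}\mu/2,\,t,\,w^{\mathrm T}\Sigma w)$, where
$$\Psi(m,t,V)=\tfrac12\Phi\Big(-\frac{m+t}{\sqrt V}\Big)+\tfrac12\Phi\Big(-\frac{m-t}{\sqrt V}\Big).$$
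Let $W_k^{\rm RSCM}(\rho)$ and $W_k^{\rm Tyler}(\beta)$ be the suprema of the expected error over all configurations. For Tyler-LDA we admit only configurations for which (2) almost surely has a solution, so nonexistence never counts as a failure.

For $u>0$, let $\delta=\delta(u)>0$ and $T=T(u)$ solve
$$\delta=\frac1{\bar n}\operatorname{tr}\Sigma T,\qquad T=\Big(uI+\frac{\Sigma}{1+\delta}\Big)^{-1},$$
and define
$$s=\frac{\mu^{\mathrm T}T\mu}4,\qquad T_\Sigma=\frac{\Sigma T^2}{1-\frac{\operatorname{tr}\Sigma^2T^2}{\bar n(1+\delta)^2}},\qquad T_I=T^2+\frac{\operatorname{tr}\Sigma T^2}{\bar n(1+\delta)^2}T_\Sigma .$$
On clean data, the error of RSCM-LDA is asymptotically [1]
$$\bar\epsilon(\rho)=\Psi\big(s,\,0,\,\tfrac14\mu^{\mathrm T}T_\Sigma\mu+\tfrac1{\bar n}\operatorname{tr}\Sigma T_\Sigma\big)\quad\text{at }u=1/\rho .$$
That of Tyler-LDA is asymptotically $\bar\epsilon(\rho_\beta)$ [2]. In our notation, $\rho_\beta$ is determined by $\delta(1/\rho_\beta)=h/(1-h)$, and it stays bounded away from $0$ and $\infty$.

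## 3. ROBUST LDA IN SPURIOUS DATA

### 3.1. A configuration that reverses every data set

Our first result, proved in Section 5, needs none of Assumptions 1–3.

**Theorem 1.** *[Universal reversal] Let $\ell$ be an integer with $\ell h_n>1$, let $v\ne0$ be any vector, and let $\tau_1,\dots,\tau_\ell$ be distinct numbers with $|\tau_j-1|\le\frac13\sqrt{1-1/(\ell h_n)}$. Take as spurious points, with $k=\ell+1$,*
$$\tau_1v,\dots,\tau_\ell v,\ nv\ \text{ in }C_0,\qquad -\tau_1v,\dots,-\tau_\ell v,\ -nv\ \text{ in }C_1 .$$
*For every genuine data set such that (2) has a solution, Tyler-LDA misclassifies both genuine centroids:*
$$f(\bar x_0)<0<f(\bar x_1).$$
*A unique solution exists for Lebesgue-almost every genuine data set if $2kh_n<3\le N$, $nh_n<N$ and $(1-h_n)\bar n>2$.*

With $\ell=\lfloor1/h_n\rfloor+1$, the condition $2kh_n<3$ holds whenever $h_n<1/4$.

The reversal comes from the centering in (2). The point $nv$ moves $\hat x_0$ to about $\bar x_0+2v$, so the cluster near $v$ has residuals close to $-(\bar x_0+v)$. These residuals contain the genuine centroid, although the spurious points do not. Tyler's estimator inflates the variance along any direction shared by more than $1/h_n$ residuals, which forces $w^{\mathrm T}\bar x_0\approx-w^{\mathrm T}v<0$.

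### 3.2. Asymptotic performance of Tyler-LDA

The next result, proved in Section 6, covers every $c$ and $\beta$ allowed by Assumption 1.

**Theorem 2.** *[Worst case of Tyler-LDA] Let Assumptions 1–3 hold with $k\ge1$ fixed. Put $\gamma=\sqrt{(s+\delta)/(1+s+\delta)}$, evaluated at $u=1/\rho_\beta$.*

*(i) For every such $k$, $\ \liminf\,[W_k^{\rm Tyler}(\beta)-\bar\epsilon(\rho_\beta)]>0$.*

*(ii) If $kh<\liminf\gamma/(1+\gamma)$, then $\limsup W_k^{\rm Tyler}(\beta)<1/2$.*

*(iii) If $k\ge\lfloor1/h\rfloor+2$, there are configurations for which Tyler-LDA and its version trained on the genuine data alone give opposite labels to a test point, with probability tending to one. In particular,*
$$\liminf\,\big[W_k^{\rm Tyler}(\beta)-\big(1-\bar\epsilon(\rho_\beta)\big)\big]\ge0 .$$

By (iii), a classifier with 5% error becomes one with 95% error. The number of points required does not grow with $n$ or $N$.

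### 3.3. Asymptotic performance of RSCM-LDA

Let $\lambda=(n-2)/(\rho\bar n)$. For $\omega\ge0$ and $\theta\in[0,1]$, evaluate the quantities of Section 2.2 at $u=\lambda+\omega$, and set
$$\eta=\frac{\operatorname{tr}T_\Sigma}{\operatorname{tr}T-\omega\operatorname{tr}T_I},\quad K=T_\Sigma+\eta\omega T_I,\quad D=\frac{\operatorname{tr}\Sigma K}{\bar n},\quad b=\frac\theta2\sqrt{\frac{\kappa\nu}{1+\nu\delta}},$$
$$\bar m=\frac s{1+s+\delta},\qquad \bar t=(1+\delta)b,\qquad \bar V=\frac{\mu^{\mathrm T}K\mu/4+D}{(1+s+\delta)^2}+b^2D+\frac{\eta\kappa(1-\theta^2)}4 .$$
Call $(\omega,\theta)$ *feasible* if $\omega\operatorname{tr}T\le2k$. Let $\bar W_k(\rho)$ be the supremum of $\Psi(\bar m,\bar t,\bar V)$ over feasible pairs. The following is proved in Section 7.

**Theorem 3.** *[Worst case of RSCM-LDA] Let Assumptions 1–3 hold.*

*(i) If $\nu_\infty=0$, then $W_k^{\rm RSCM}(\rho)-\bar\epsilon(\rho)\to0$.*

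*(ii) $\limsup W_k^{\rm RSCM}(\rho)<1/2$ if and only if $\nu_\infty<c$.*

*(iii) If $\nu_\infty<c$ and $\bar t\le\bar m$ for all feasible pairs, then*
$$W_k^{\rm RSCM}(\rho)-\bar W_k(\rho)\to0 .$$

The condition in (iii) holds for all sufficiently small $\nu_\infty$, since $\bar t=O(\nu)$. It also holds whenever $\bar W_k(\rho)\le1/4$, since $\bar t>\bar m$ implies $\Psi>1/4$.

The proof identifies a least favorable configuration. It deletes a random subspace of dimension about $\omega\operatorname{tr}T$, and uses one more direction to add noise and shift the threshold. Random projection is known to act as an additional ridge $\omega$ [15, 16]. Theorem 3 shows that no other geometry does more harm.

## 4. DISCUSSION

Take $N=100$ and $n=400$, as in the synthetic experiments of [2], and $\beta=1/2$. Theorem 1 applies with any nine distinct $\tau_j\in[0.9,1.1]$, which makes 20 spurious points in all. Twenty points still suffice for $N=10^4$ and $n=4\cdot10^4$. At that size, the asymptotic threshold of Theorem 3(ii) is $10^4$ points.

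Theorems 2(i) and 3(i) show that, for every fixed $k\ge1$, Tyler-LDA has a strictly larger worst-case error than the RSCM classifier it matches on clean data. This does not conflict with the gain observed in [2], which concerns one particular outlier law.

A robust mean alone is not a remedy. Suppose the $\hat x_i$ in (1)–(2) are replaced by arbitrary centers and the estimator exists. We show in Section 5 that the points $\pm\tau_jv$ then bring both centers within distance $3\|v\|$ of the decision boundary. Even with the true means, the error is close to $1/2$ for small $v$.

Our results are limited to balanced classes. We have not determined the exact threshold between parts (ii) and (iii) of Theorem 2, which for strong signals and small $h$ differ by a factor of about two. We also do not determine the exact value of $W_k^{\rm RSCM}$ when $\bar t$ can exceed $\bar m$.

## 5. PROOF OF THEOREM 1

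The main step is a quantitative form of the sensitivity to coplanar points found in [8, 9].

**Lemma 1.** *Let $H$ solve (2). Suppose that $\ell>1/h_n$ points of $C_i$ lie within $\|\cdot\|_H$-distance $r$ of a point $o$. Then*
$$\|\hat x_i-o\|_H\le r\,\big(1-1/(\ell h_n)\big)^{-1/2}.$$

*Proof.* Let $z=o-\hat x_i$, and let $u_j$ range over the $\ell$ residuals. By (2), $\sum_ja_ju_ju_j^{\mathrm T}\preceq H^{-1}$. Evaluating both sides at $Hz$ gives
$$h_n\sum_j\frac{(u_j^{\mathrm T}Hz)^2}{\|u_j\|_H^2}\le\|z\|_H^2 .$$
Each summand is the squared length of the $H$-orthogonal projection of $z$ on $\mathbb Ru_j$. Since $\|z-u_j\|_H\le r$, it is at least $\|z\|_H^2-r^2$. Rearranging gives the claim. ∎

**Lemma 2.** *Let the genuine data have a joint density, with $nh_n<N$ and $(1-h_n)\bar n>2$. Suppose that almost surely every set of $b\ge1$ spurious residuals has rank greater than $bh_n$. Then (2) almost surely has a unique solution.*

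*Proof.* Consider a nonempty set of $a$ genuine and $b$ spurious residuals. Discard one genuine residual from each class whose genuine residuals are all included. At least $a(1-2/\bar n)$ genuine residuals remain, and this exceeds $ah_n$ if $a\ge1$.

Conditionally on $\bar x_0,\bar x_1$ and the spurious points, the remaining genuine residuals have a joint density and the spurious residuals are fixed. So, almost surely, each remaining genuine residual raises the rank by one until the rank reaches $N$. The rank therefore exceeds $(a+b)h_n$, and Lemma 5 in the Appendix applies. ∎

We now prove the reversal. Lemma 1 with $o=\pm v$ gives
$$\hat x_0=v+z_0,\qquad \hat x_1=-v+z_1,\qquad \|z_i\|_H\le\tfrac13\|v\|_H .$$
Hence
$$v^{\mathrm T}H\hat p\ge\tfrac23\|v\|_H^2,\qquad \|\hat p\|_H\le\tfrac43\|v\|_H. \tag{3}$$
We also have $\hat x_0=(1-\nu)\bar x_0+\sigma v$, with $\sigma=\frac2n(n+\sum_j\tau_j)>2$. Therefore
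$$(1-\nu)(\bar x_0-\hat q)=-(\sigma-1)v+\tfrac{1+\nu}2z_0-\tfrac{1-\nu}2z_1 .$$
Taking the $H$-inner product with $\hat p$ and using (3),
$$(1-\nu)f(\bar x_0)\le\big(-\tfrac23+\tfrac13\cdot\tfrac43\big)\|v\|_H^2<0 .$$
Exchanging the classes gives $f(\bar x_1)>0$.

For existence, note that $v,\hat x_0,\hat x_1$ are linearly independent for almost every data set. The spurious residuals of $C_i$ are then pairwise non-parallel vectors of $\operatorname{span}(v,\hat x_i)$, none parallel to $v$. So a line contains at most one spurious residual and a plane at most $k$, out of $2k$ in all. The condition $2kh_n<3$ now gives the rank hypothesis of Lemma 2. ∎

Finally, (3) holds for arbitrary centers. It implies $w^{\mathrm T}\hat p\le\frac83w^{\mathrm T}v\le3\|w\|\|v\|$, which is the claim made in Section 4.

## 6. PROOF OF THEOREM 2

Here and in Section 7 we work along an arbitrary sequence of configurations. Errors lie in $[0,1]$, so statements in probability carry over to suprema of expected errors.

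Let $r_j$ be the genuine points minus their centroids $\bar x_i$, and let $\bar S=\bar n^{-1}\sum_jr_jr_j^{\mathrm T}$, so that $\|\bar S\|=O(1)$. The vectors $p-\mu/2$ and $q$ are independent $\mathcal N(0,\Sigma/\bar n)$ vectors, independent of $(r_j)$. For any bounded matrix $X$ determined by $\bar S$, it follows that
$$\begin{gathered}p^{\mathrm T}Xp=\tfrac14\mu^{\mathrm T}X\mu+\tfrac1{\bar n}\operatorname{tr}\Sigma X+o(1),\qquad q^{\mathrm T}Xq=\tfrac1{\bar n}\operatorname{tr}\Sigma X+o(1),\\ \mu^{\mathrm T}Xp=\tfrac12\mu^{\mathrm T}X\mu+o(1),\qquad p^{\mathrm T}Xq=o(1),\qquad \mu^{\mathrm T}Xq=o(1).\end{gathered}\tag{4}$$
Similarly, a fixed number of orthonormal vectors $e_a$ rotated by $U$ satisfy
$$e_a^{\mathrm T}Xe_b=\mathbf 1_{a=b}\tfrac1N\operatorname{tr}X+o(1),\qquad e_a^{\mathrm T}Xx=o(1)\ \text{ for }x\in\{p,q,\mu\}. \tag{5}$$

In this section, $\rho=\rho_\beta$, $B=I+\rho\bar S$, $G=B^{-1}$ and $g=\frac1N\operatorname{tr}G$. Let $d_i=\hat x_i-\bar x_i$, and let $L$ be the span of $p$, $q$ and the spurious points. Split (2) as $H^{-1}=F+O$, where $O$ collects the spurious terms. The vectors $d_i$ and the range of $O$ lie in $L$.

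### 6.1. The weights of the genuine points

We adapt the extreme-weight argument of [17]. No bound on the $d_i$ is needed.

**Lemma 3.** *For fixed $k\ge0$, $\max_j|\bar na_j-\rho|=o(1)$, the maximum being over genuine points. Consequently, in the positive semidefinite order,*
$$F=(1+o(1))\big[B+\tfrac\rho2(d_0d_0^{\mathrm T}+d_1d_1^{\mathrm T})\big].$$

*Proof.* Let $P$ be either $I$ or the projector on $L^\perp$, and define
$$\Lambda_j^P(a)=a\,r_j^{\mathrm T}P(I+a\bar nP\bar SP)^{-1}Pr_j .$$
These numbers increase with $a$. They are the diagonal entries of an $\bar n\times\bar n$ matrix of norm at most one which annihilates the two class indicators. Since $P$ is independent of $(r_j)$, the law of this matrix is invariant under rotations fixing those indicators.

By concentration on the sphere and a union bound, all the diagonal entries are within $o(1)$ of their average. The choice of $P$ changes the trace by at most $\dim L$. Lemma 6 in the Appendix therefore gives, for $u$ bounded away from $0$ and $\infty$,
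$$\max_j\Big|\Lambda_j^P\Big(\frac1{\bar nu}\Big)-\frac{\delta(u)}{1+\delta(u)}\Big|=o(1). \tag{6}$$
The function $\delta/(1+\delta)$ equals $h$ at $u=1/\rho$. Near that point its derivative is negative and bounded away from zero.

Let $a_+$ be the largest genuine weight, attained at index $j$ in class $i$, so that $u_j=r_j-d_i$. Restricting the formula $\|u_j\|_H^2=\max_x(2x^{\mathrm T}u_j-x^{\mathrm T}H^{-1}x)$ to $x\in L^\perp$ gives $h_n\ge\Lambda_j^P(a_+)$, with $P$ the projector. By (6), $\bar na_+\le\rho+o(1)$.

Let $a_-$ be the smallest genuine weight, attained at index $j$. The $r_j$ sum to zero in each class, so
$$H^{-1}\succeq I+a_-\bar n\big(\bar S+\tfrac12d_0d_0^{\mathrm T}+\tfrac12d_1d_1^{\mathrm T}\big).$$
The triangle inequality then gives $\sqrt{h_n}\le\sqrt{\Lambda_j^I(a_-)}+\sqrt{2/\bar n}$. By (6), $\bar na_-\ge\rho-o(1)$. ∎

In particular, Tyler-LDA trained on the genuine data alone has $w=Gp+o(1)$ and $t=o(1)$.

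Two further observations serve in parts (i) and (iii). First, if the spurious points are linearly independent, then almost surely so are their residuals, and Lemma 2 gives existence.

Second, write a spurious term of (2) as $\chi\,\bar e\bar e^{\mathrm T}$ with $\|\bar e\|=1$. Suppose that the $d_i$ are bounded and that $\bar e$ is bounded away from the span of the other spurious residuals. Choose a bounded $x$ orthogonal to that span with $x^{\mathrm T}\bar e=1$. Then
$$h_n=\chi\|\bar e\|_H^2\ge\frac{\chi}{x^{\mathrm T}H^{-1}x}=\frac{\chi}{O(1)+\chi},\qquad\text{so }\chi=O(1). \tag{7}$$

### 6.2. Part (i)

Take orthonormal vectors $e_i$ and $f_{ij}$, for $i\in\{0,1\}$ and $1\le j<k$. Give $C_i$ the points $\frac n2e_i$ and $\sqrt n f_{ij}$. Then $d_i=e_i+o(1)$, and the spurious residuals have directions $e_i+o(1)$ and $f_{ij}+o(1)$. Their coefficients $\chi_i$ and $\chi_{ij}$ are bounded by (7). Lemma 3 and (5) give
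$$w=G(p+y_0e_0-y_1e_1)+o(1),\qquad y_i=\frac1{2[1+g(\rho/2+\chi_i)]}.$$
Compared with the clean rule, $w^{\mathrm T}\mu$ is unchanged up to $o(1)$, while $w^{\mathrm T}\Sigma w$ increases by an amount bounded away from zero. Since $\Psi(m,t,V)\ge\Psi(m,0,V)$ for $m>0$, part (i) follows.

### 6.3. Part (ii)

Each term $a_ju_ju_j^{\mathrm T}$ of (2) is at most $h_nH^{-1}$. Hence $(1-2kh_n)F^{-1}\preceq H\preceq F^{-1}$, which implies
$$w^{\mathrm T}p\ge(1-kh_n)\,p^{\mathrm T}F^{-1}\hat p-kh_n\|p\|_{F^{-1}}\|\hat p\|_{F^{-1}}. \tag{8}$$
Write $\hat p=(1-\nu)p+d$ and $\hat q=(1-\nu)q+d'$, where $d,d'$ lie in the span $L_o$ of the spurious points. By Lemma 3,
$$F=(1+o(1))F_*,\qquad F_*=B+\rho(dd^{\mathrm T}+d'd'^{\mathrm T}).$$
Both $\rho\|d\|^2_{F_*^{-1}}$ and $\rho\|d'\|^2_{F_*^{-1}}$ are at most one, so $w$ and $t$ are bounded.

By (5), $G^{1/2}p$ is asymptotically orthogonal to $G^{1/2}L_o$. With (4) and Lemma 6, this shows that $\rho\|p\|_{F^{-1}}^2$ and $\rho\,p^{\mathrm T}F^{-1}\hat p$ both equal $s+\delta+o(1)$, and that $\rho\|\hat p\|_{F^{-1}}^2\le1+s+\delta+o(1)$. So (8) becomes
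$$\rho\,w^{\mathrm T}p\ge\sqrt{(s+\delta)(1+s+\delta)}\,\big[\gamma-kh(1+\gamma)\big]-o(1),$$
which is bounded below by a positive constant.

Next, $w=(F_*+O)^{-1}\hat p+o(1)$, and $B(F_*+O)^{-1}\hat p\in L$. Thus $w=G(\alpha p+\alpha'q+z)+o(1)$, with bounded $\alpha,\alpha'$ and bounded $z\in L_o$. By (4)–(5),
$$\tfrac12w^{\mathrm T}\mu=\frac s{s+\delta}\,w^{\mathrm T}p+o(1).$$
So $w^{\mathrm T}\mu$ is positive and bounded away from zero, while $w$ and $t$ are bounded. The error therefore stays below $1/2$ by a fixed margin.

### 6.4. Part (iii)

Fix $\tau>1$, and take $e_i,f_{ij}$ as above. Give $C_i$ the far point $\frac{\tau n}2e_i$ and the cluster $e_i+f_{ij}/n$, $1\le j<k$. Then $d_i=\tau e_i+o(1)$. Write the term of the far point in (2) as $\chi_i\bar e_i\bar e_i^{\mathrm T}$, where $\bar e_i=e_i+o(1)$.

Since $(k-1)h>1$ and $H\preceq I$, Lemma 1 gives $\|\hat x_i-e_i\|_H=O(1/n)$. Therefore
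$$w=\tfrac12H(\bar e_0-\bar e_1)+o(1),\qquad t=-\tfrac12w^{\mathrm T}(e_0+e_1)+o(1). \tag{9}$$
The cluster residuals also have $H$-norm $O(1/n)$, so their total weight $\Omega_i$ tends to infinity. Their weighted mean is
$$\bar u_i=(1-\tau)e_i-\bar x_i+o(1).$$
They contribute $\Omega_i\bar u_i\bar u_i^{\mathrm T}$ to (2), plus a positive semidefinite matrix supported on the span of the $f_{ij}$.

Let $E=[\bar e_0,\bar e_1,\bar u_0,\bar u_1,(f_{ij})]$ and $\Gamma=E^{\mathrm T}GE$. By (4)–(5), both $\Gamma$ and $\Gamma^{-1}$ are bounded, so (7) bounds $\chi_0$ and $\chi_1$. Up to $o(1)$, $\Gamma$ is invariant under exchange of the classes and has no entries linking the first four columns to the others. Lemma 3 gives $H^{-1}=B+EME^{\mathrm T}+o(1)$, with
$$M=\operatorname{diag}\big(\tfrac{\rho\tau^2}2+\chi_0,\ \tfrac{\rho\tau^2}2+\chi_1,\ \Omega_0,\ \Omega_1,\ M_f\big),\qquad M_f\succeq0 .$$
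Setting $Y=(\Gamma^{-1}+M)^{-1}$, the matrix inversion lemma yields
$$HE=GE\Gamma^{-1}Y+o(1),\qquad E^{\mathrm T}HE=Y+o(1). \tag{10}$$

Because $\Omega_i\to\infty$, the third and fourth rows of $Y$ are $o(1)$. By the block structure of $\Gamma$, the first two rows are then $o(1)$ outside the leading $2\times2$ block. Taking a Schur complement, that block equals
$$\big(\Theta+\operatorname{diag}(\chi_0,\chi_1)\big)^{-1}+o(1),$$
where $\Theta$ is the leading block of $\Gamma^{-1}+\frac{\rho\tau^2}2I$. By symmetry, $\Theta_{00}=\Theta_{11}+o(1)$.

Equation (2) gives $\chi_iY_{ii}=h+o(1)$ for $i=0,1$. Subtracting these relations gives $\chi_0\Theta_{11}-\chi_1\Theta_{00}=o(1)$, so $\chi_0=\chi_1+o(1)$. By (9)–(10),
$$E^{\mathrm T}w=(y,-y,0,\dots,0)^{\mathrm T}+o(1),\qquad t=o(1),$$
with $y>0$ bounded away from zero. By (10), $w$ lies within $o(1)$ of the range of $GE$, so these inner products determine it:
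$$w=y\Big[\frac{G(e_0-e_1)}g-(\tau-1)\frac{Gp}{p^{\mathrm T}Gp}\Big]+o(1).$$
After a positive rescaling, $(w,t)=(-Gp,0)+O(1/\tau)+o(1)$. Letting $\tau=\tau_n\to\infty$ slowly enough gives the negative of the clean rule, up to $o(1)$. The clean score of a test point has a bounded density, so the two labels differ with probability tending to one. ∎

## 7. PROOF OF THEOREM 3

### 7.1. A randomly rotated perturbation

The following lemma uses the invariance method of Pastur and Vasilchuk [18], and its part (a) is the familiar subordination relation. We give a proof because we need it with no bound on $\|A\|$ or $\|z\|$.

**Lemma 4.** *Fix $C>1$. Let $B,x,A_0,z_0$ be deterministic, with $C^{-1}I\preceq B\preceq CI$, $\|x\|\le C$, $z_0z_0^{\mathrm T}\preceq CA_0$ and $\operatorname{rank}A_0\le(1-C^{-1})N$. Put*
$$A=UA_0U^{\mathrm T},\quad z=Uz_0,\quad R=(B+A)^{-1},\quad w=R(x+z).$$
*There is $\omega\in[0,C^2]$, depending only on $(B,A_0)$, such that $G=(B+\omega I)^{-1}$ and $e=w-Gx$ satisfy the following. The statements hold for bounded deterministic vectors $a$ and matrices $Z$, uniformly in all the data.*

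*(a) $\operatorname{tr}R=\operatorname{tr}G+o(N)$ and $\operatorname{tr}AR=\omega\operatorname{tr}G+o(N)$.*

*(b) $a^{\mathrm T}e=o(1)$.*

*(c) $e^{\mathrm T}Ze=\dfrac{\operatorname{tr}ZG^2}{\operatorname{tr}BG^2}\,e^{\mathrm T}Be+o(1)$.*

*Proof.* Since $z^{\mathrm T}Rz\le C$, the vector $w$ is bounded. So are $J=RA=I-RB$ and $\phi=Aw-z=x-Bw$. For skew-symmetric $X$, differentiation along the curve $\exp(\varsigma X)U$ at $\varsigma=0$ gives
$$\partial R=JXR-RXJ^{\mathrm T},\qquad \partial w=JXw-RX\phi .$$
Linear and quadratic forms in $w$, and normalized traces $\frac1N\operatorname{tr}ZR$, are thus $O(1)$-Lipschitz in $U$. Their variances are $O(1/N)$ by concentration on $SO(N)$ [19].

Set $g=\frac1N\mathbb E\operatorname{tr}R$ and $\omega=\mathbb E\operatorname{tr}J/(Ng)$. Taking the trace over $\ker A$ shows that $g\ge C^{-2}$, so $\omega\in[0,C^2]$. Put $\xi=\omega w-\phi=G^{-1}e$.

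Let $\partial_{ij}$ be the derivative for $X=\mathbf e_i\mathbf e_j^{\mathrm T}-\mathbf e_j\mathbf e_i^{\mathrm T}$, where $(\mathbf e_i)$ is the canonical basis. For bounded deterministic $M$, the vector with $j$th entry $\sum_i\partial_{ij}(Mw)_i$ equals
$$(\operatorname{tr}MJ)\,w-(\operatorname{tr}MR)\,\phi+O(1), \tag{11}$$
where the remainder is bounded in Euclidean norm.

By Haar invariance, every derivative has mean zero. Taking $M=I$ in (11) gives $\|\mathbb E\xi\|\to0$, which proves (b). The case $z=0$, uniformly over unit vectors $x$, gives $\|\mathbb ER-G\|\to0$. Hence also $\|\mathbb EJ-\omega G\|\to0$, which proves (a).

Now use $\mathbb E\sum_{i,j}\partial_{ij}[w_i(Mw)_j]=0$. Applying (11) to each factor, with $\partial_{ij}=-\partial_{ji}$, and dividing by $N$,
$$g\,\mathbb E\,\xi^{\mathrm T}Mw=\tfrac1N\operatorname{tr}(MG)\,\mathbb E\,\xi^{\mathrm T}w+o(1).$$
With $M=GZ$, this reads $\mathbb E\,e^{\mathrm T}Ze=\frac{\sigma}N\operatorname{tr}ZG^2+o(1)$, where $\sigma=\mathbb E\,\xi^{\mathrm T}w/g$ does not depend on $Z$. Comparing with the case $Z=B$ and using concentration gives (c). ∎

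### 7.2. Upper bounds

Code the labels as $y_j=1$ in $C_0$ and $y_j=-1$ in $C_1$. We use the classical least squares form of LDA. The total scatter is the within-class scatter plus $n\hat p\hat p^{\mathrm T}$. By the Sherman–Morrison formula, a positive multiple of the pair $(w,t)$ in (1) therefore minimizes
$$\frac1{\bar n}\sum_{j=1}^n(y_j-w^{\mathrm T}x_j-t)^2+\lambda\|w\|^2,$$
where $x_j$ runs over all training points. From now on $(w,t)$ denotes this minimizer.

Write $\langle\cdot\rangle$ for averages over the spurious points, and put $\zeta_j=w^{\mathrm T}o_j$ and $\bar\zeta=\langle\zeta\rangle$. The objective equals
$$w^{\mathrm T}(\bar S+\lambda I)w+(1-w^{\mathrm T}p)^2+(w^{\mathrm T}q+t)^2+\kappa\langle(y-\zeta-t)^2\rangle .$$
Its minimum is at most $1+\kappa$, so $w$ and $t$ are bounded. The stationarity equations are
$$(B+A)w=x+z,\qquad w^{\mathrm T}q+t+\kappa(\bar\zeta+t)=0, \tag{12}$$
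where now
$$B=\bar S+\lambda I+pp^{\mathrm T}+qq^{\mathrm T},\quad A=\kappa\langle oo^{\mathrm T}\rangle,\quad x=p-tq,\quad z=\kappa\langle(y-t)o\rangle .$$
By Cauchy–Schwarz, $zz^{\mathrm T}\preceq\kappa(1+t^2)A$.

Suppose that $\limsup\operatorname{rank}(A)/N<1$, as is always the case when $\nu_\infty<c$. Apply Lemma 4 conditionally on the genuine data. Its statements (b) and (c) are polynomial in $t$ of degree at most two, so they hold at our random bounded $t$. Part (a) and Lemma 6 give
$$\omega\operatorname{tr}T=\operatorname{tr}AR+o(N)\le2k+o(N). \tag{13}$$
The derivative of $\omega\mapsto\frac\omega N\operatorname{tr}T(\lambda+\omega)$ is $\frac1N(\operatorname{tr}T-\omega\operatorname{tr}T_I)$, which is bounded away from zero for bounded $\omega$. So $\omega$ is within $o(1)$ of a feasible value.

Let $Q=(\bar S+(\lambda+\omega)I)^{-1}$ and $b_t=t/(1+\delta)$. By (4) and Lemma 6,
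$$\bar w\triangleq Gx=\frac{Qp}{1+s+\delta}-b_tQq+o(1).$$
Lemma 4(b) and (12) then give
$$\tfrac12w^{\mathrm T}\mu=\bar m+o(1),\qquad \kappa(\bar\zeta+t)=-b_t+o(1). \tag{14}$$
Since $\bar m$ is bounded away from zero and $w,t$ are bounded, the "if" part of (ii) follows.

To control the variance, multiply the first equation of (12) by $w^{\mathrm T}$:
$$w^{\mathrm T}Bw-w^{\mathrm T}x=\kappa\langle\zeta(y-t-\zeta)\rangle=\kappa\big[\tfrac14-\bar\zeta(t+\bar\zeta)-\Delta\big], \tag{15}$$
where $\Delta=\langle(\zeta-\bar\zeta-y/2)^2\rangle\ge0$. By Lemma 4(b), the left side equals $e^{\mathrm T}Be-\omega\|\bar w\|^2+o(1)$. The ratio in Lemma 4(c) with $Z=\Sigma$ is $\eta+o(1)$. Hence
$$w^{\mathrm T}\Sigma w=\bar w^{\mathrm T}(\Sigma+\eta\omega I)\bar w+\eta\kappa\big[\tfrac14-\bar\zeta(t+\bar\zeta)-\Delta\big]+o(1). \tag{16}$$

*Case $\nu_\infty=0$.* Here $\omega=o(1)$ by (13). The bound on the objective gives $|\kappa(\bar\zeta+t)|\le\sqrt{\kappa(1+\kappa)}$, so $t=o(1)$ by (14). The right side of (15) is at most $\kappa(1+t^2)/4=o(1)$, so $e=o(1)$. Thus $w$ is a positive multiple of $Qp$ up to $o(1)$, which proves (i). Part (iii) also follows in this case, since all feasible $\omega$, as well as $b$ and $\kappa$, tend to zero.

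*Case $\nu_\infty>0$.* By (14),
$$\kappa\bar\zeta(t+\bar\zeta)=b_t^2(\delta+1/\nu)+o(1). \tag{17}$$
Identity (15) also holds for $w'=Rz$, with $x=0$ and $\zeta_j'=w'^{\mathrm T}o_j$. Its left side is then nonnegative, so $\bar\zeta'(t+\bar\zeta')\le1/4$. Moreover $\bar\zeta-\bar\zeta'=x^{\mathrm T}R\langle o\rangle=o(1)$, by Lemma 4(b) applied to $R\langle o\rangle$. Thus
$$b_t^2(\delta+1/\nu)\le\kappa/4+o(1).$$
This means that $|b_t|=b+o(1)$ for some $\theta\in[0,1]$. Substituting in (16) and using (4),
$$|t|=\bar t+o(1),\qquad w^{\mathrm T}\Sigma w=\bar V-\eta\kappa\Delta+o(1). \tag{18}$$
When $\bar t\le\bar m$, the function $\Psi(\bar m,\bar t,\cdot)$ is increasing. So (14) and (18) give $W_k^{\rm RSCM}\le\bar W_k+o(1)$.

### 7.3. Attaining the bounds

Let $\nu_\infty>0$. Take feasible pairs $(\omega,\theta)$ with $\omega$ bounded and $\theta$ bounded away from one. Choose a subspace $\mathcal V$ of dimension $d=\min\{\lfloor\omega\operatorname{tr}T\rfloor,2k-2\}$, with projector $P_{\mathcal V}$, and a unit vector $v\perp\mathcal V$. Note that $d/N\le\omega/(\lambda+\omega)$ is bounded away from one, so the analysis of Section 7.2 applies to the following configuration:
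$$o_j=(\alpha y_j+\alpha')v+v_j .$$
Here the $v_j\in\mathcal V$ sum to zero in each class, span $\mathcal V$, and are so large that $A_{\mathcal V}=\kappa\langle v_jv_j^{\mathrm T}\rangle\succeq nP_{\mathcal V}$. The scalars are defined by
$$g=\frac{\operatorname{tr}T}{N-d},\qquad \chi_*=\tfrac12\sqrt{g\kappa(1-\theta^2)},\qquad \alpha=\frac1{2\chi_*},\qquad \alpha'=-\frac{\bar t+b/\kappa}{\chi_*}.$$

Let $R_{\mathcal V}=(B+A_{\mathcal V})^{-1}$. Both $\operatorname{tr}AR$ and $\operatorname{tr}A_{\mathcal V}R_{\mathcal V}$ equal $d+O(1)$. By (13), the parameter of Lemma 4 is the prescribed $\omega$ up to $o(1)$, for both $A$ and $A_{\mathcal V}$.

After the rotation, $v$ is uniform on the unit sphere of $\mathcal V^\perp$ given $\mathcal V$, and $\|P_{\mathcal V}R_{\mathcal V}P_{\mathcal V}\|\le1/n$. Hence $v^{\mathrm T}R_{\mathcal V}v=g+o(1)$ and $v^{\mathrm T}R_{\mathcal V}x=o(1)$. With $\chi=w^{\mathrm T}v$, equations (12) and (14) become
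$$\frac\chi g=\kappa\big[\alpha(1-\alpha\chi)-\alpha'(t+\alpha'\chi)\big]+o(1),\qquad \frac t{1+\delta}+\kappa(t+\alpha'\chi)=o(1).$$
The matrix of this linear system in $(\chi,t)$ dominates $\operatorname{diag}(1/g,1/(1+\delta))$. Direct substitution shows that $(\chi_*,\bar t)$ solves the system without its $o(1)$ terms. So $(\chi,t)=(\chi_*,\bar t)+o(1)$.

Projecting (12) on $\mathcal V$ shows that $A_{\mathcal V}w$ is bounded, whence $w^{\mathrm T}A_{\mathcal V}w=O(1/n)$. Therefore
$$\Delta=(\alpha\chi-\tfrac12)^2+w^{\mathrm T}A_{\mathcal V}w/\kappa=o(1).$$
By (14) and (18), the error is $\Psi(\bar m,\bar t,\bar V)+o(1)$. Uniform continuity in $\theta$ completes the proof of (iii).

Finally, if $\nu_\infty\ge c$, every fixed $\omega$ is feasible for large $n$. Take $\theta=0$ and let $\omega$ grow. Then $\bar m=O(1/\omega)$, while $\bar V\ge\eta\kappa/4$ stays bounded away from zero. The error approaches $1/2$, which completes the proof of (ii). ∎

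## APPENDIX

**Lemma 5.** *[20, Sec. III] Suppose that $nh_n<N$, that no $u_j$ is zero, and that $h_n\,\#\{j:u_j\in\mathcal V\}<\dim\mathcal V$ for every nonzero proper subspace $\mathcal V$. Then (2) has a unique positive definite solution.*

**Lemma 6.** *[21, Theorem 1] Let Assumptions 1–2 hold and let $Q=(\bar S+uI)^{-1}$. Let $(X,\bar X)$ be any of $(Q,T)$, $(Q^2,T_I)$ and $(Q\Sigma Q,T_\Sigma)$. For bounded deterministic vectors $a,a'$ and matrices $Z$,*
$$a^{\mathrm T}(X-\bar X)a'=o(1),\qquad \tfrac1N\operatorname{tr}Z(X-\bar X)=o(1),$$
*uniformly for $u$ in compact subsets of $(0,\infty)$.*

The cited theorem allows a deterministic nonnegative matrix to be added to $\bar S$. The last two pairs follow from it by differentiating in the directions $I$ and $\Sigma$.
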